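# FALSE ATTRACTORS OF THE IMPLICIT DETERMINANT METHOD FOR HERMITIAN EIGENVALUE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The implicit determinant method with one border vector computes critical points of the eigenvalue curves of an analytic Hermitian matrix function. We show that it can also converge, from an open set of starting points, to a non-critical point at which the eigenvalue is simple. The border must then be orthogonal to the eigenvector. Under a nondegeneracy assumption, convergence to such a point is governed by one real invariant, with the sharp threshold $\frac12-3\cdot2^{-4/3}$. For a real symmetric Gaussian pencil of order $n$ and a fixed real border, the number of these false attractors is of order $n^{3/2}$ in probability, and the number of critical points is of smaller order. For almost every complex border there are no false attractors.

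*Mathematics subject classification:* 65F15, 65H10, 15A18, 60B20.

*Key words:* Eigenvalue optimization, Implicit determinant method, Newton's method, False convergence, Random matrix pencil.

## 1. Introduction

Let $A(\omega)\in\mathbb C^{n\times n}$ be Hermitian and analytic in $\omega\in\mathbb R$, with eigenvalues $\varphi_1(\omega)\ge\cdots\ge\varphi_n(\omega)$. Optimizing one of these functions is the main step in computing the distance to instability [4], the $H_\infty$ norm [5] and the Crawford number [6]. If the optimal eigenvalue is simple, the task is to find a critical point of an eigenvalue curve.

The implicit determinant method (IDM) does this with linear solves only. It fixes a nonzero *border* $c\in\mathbb C^n$, defines a real function $f$ by

$$
M(\omega,\lambda)\begin{bmatrix}x\\ f\end{bmatrix}\equiv
\begin{bmatrix}A(\omega)-\lambda I&c\\ c^{\mathrm H}&0\end{bmatrix}
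\begin{bmatrix}x\\ f\end{bmatrix}=\begin{bmatrix}\mathbf 0\\1\end{bmatrix},\tag{1.1}
$$

and applies Newton's method to $f=f_\omega=0$. The method goes back to Spence and Poulton [15]. Freitag, Spence and Van Dooren [4, 5] used it to optimize eigenvalues of linear matrix functions. Gong and Su [6] treated analytic $A(\omega)$ and gave a second algorithm, with two border columns, for double eigenvalues. Other local methods for critical points of pencils are analysed by Lu, Su and Bai [11] and by Plestenjak [14].

The convergence results for the IDM in [4–6] are local. They assume a starting point near a solution at which the bordered matrix is nonsingular. We ask the converse question: *if the IDM converges, is its limit a solution?* For Newton's method applied to the explicit determinant and its $\omega$-derivative, every limit is a root, by continuity. This argument fails for $f=\det(A-\lambda I)/\det M$, which has poles and points of indeterminacy.

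In this paper we answer the question for the method with one border vector, Algorithm 2.1 of [6], in exact arithmetic. Every limit lies on an eigenvalue curve. If the eigenvalue there is simple, then either the limit is critical or $c$ is orthogonal to the eigenvector (Theorem 2.1). The second alternative occurs from open sets of starting points, and we find its threshold under a nondegeneracy assumption (Theorem 3.1). For a pencil of order at least three, any point with a simple eigenvalue, nonzero slope and nonzero curvature is such a false attractor for a suitable border (Theorem 3.2). For large real Gaussian pencils with a fixed real border, false attractors outnumber critical points (Theorem 4.1). Almost every complex border removes them all (Corollary 2.1).

We know of no earlier study of false limits of the IDM. Mascarenhas [12] showed that Newton's method with a line search can converge to a non-stationary point; our sequences take full steps. The reduction of a singular Newton iteration to a map of directions is a known device, see Griewank and Osborne [7], Hubbard and Papadopol [8] and Yamagishi [16]. Those works concern smooth systems, for which a limit is necessarily a root. Our counting argument builds on the Kac–Rice method [2].

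Section 2 describes the possible limits. Section 3 contains the local analysis, and Section 4 treats random pencils. Section 5 gives an example of false convergence from the initialization recommended in [6].

## 2. Limits of the Implicit Determinant Method

### 2.1. Algorithm

Put $g=(f,f_\omega)^{\mathrm T}$ and let $G$ be its Jacobian. The IDM is the iteration

$$
(\omega_{k+1},\lambda_{k+1})=(\omega_k,\lambda_k)+\delta_k,\qquad G(\omega_k,\lambda_k)\delta_k=-g(\omega_k,\lambda_k).\tag{2.1}
$$

An *IDM sequence* is an infinite sequence in $\mathbb R^2$ satisfying (2.1), with $M$ and $G$ nonsingular at every term.

We call $(\omega^*,\lambda^*)$ a *simple point* if $\lambda^*$ is a simple eigenvalue of $A(\omega^*)$. The analytic eigenvalue through it is denoted by $\varphi(\omega)$, and an analytic unit eigenvector by $v(\omega)$.

**Definition 2.1.** A simple point is *critical* if $\varphi'(\omega^*)=0$, and *blind* if $c^{\mathrm H}v(\omega^*)=0$. It is a *false attractor* if it is not critical and all points of some nonempty open set start IDM sequences converging to it.

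Away from the eigenvalue curves, set $q=c^{\mathrm H}(A(\omega)-\lambda I)^{-1}c$. Then $\det M=-q\det(A-\lambda I)$, $f=-1/q$ and $f_\omega=q_\omega/q^2$. Let $D$ denote the derivative in $(\omega,\lambda)$. Where $q\ne0$, the two Newton equations multiplied by $q^2$ are

$$
Dq\,\delta-q=0,\qquad Dq_\omega\,\delta+q_\omega-2q_\omega\,Dq\,\delta/q=0 .
$$

They are therefore equivalent to

$$
Dq\,\delta=q,\qquad Dq_\omega\,\delta=q_\omega.\tag{2.2}
$$

Near a simple point we have

$$
q=\frac p\ell+r,\qquad f=-\frac{\ell}{p+\ell r},\qquad p=|c^{\mathrm H}v(\omega)|^2,\quad \ell=\varphi(\omega)-\lambda,\tag{2.3}
$$

where $r(\omega,\lambda)$ is analytic. There $M$ is nonsingular exactly when $p+\ell r\neq0$.

### 2.2. The possible limits

**Theorem 2.1.** *If an IDM sequence converges to $(\omega^*,\lambda^*)$, then $\lambda^*$ is an eigenvalue of $A(\omega^*)$. If this eigenvalue is simple, the limit is critical or blind.*

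*Proof.* Translate the limit to the origin, and note that $\delta_k\to0$. At a simple point that is not blind, $f$ is analytic by (2.3). Then (2.1) gives $g(0,0)=0$. Since $f_\omega(0,0)=-\varphi'(0)/p(0)$, the point is critical.

Now suppose that $A(0)$ is nonsingular. Then $q$ is analytic near the origin, and (2.2) gives $q=q_\omega=0$ there. Since $q_\lambda=\|(A-\lambda I)^{-1}c\|^2>0$, we can write

$$
q=e^{h}d,\qquad d=\lambda-\nu(\omega),\qquad \nu(0)=\nu'(0)=0,
$$

with $h(\omega,\lambda)$ and $\nu$ analytic. Nonsingularity of $M$ gives $d_k\ne0$. Equations (2.2) say that $D\log|q|\,\delta=1$ and $D(q_\omega/q)\,\delta=0$. With $\xi_k=\omega_{k+1}-\omega_k$, they yield

$$
Dd\,\delta_k=(1+o(1))d_k,\qquad
\nu''(\omega_k)\xi_k=(1+o(1))\nu'(\omega_k)+O(|d_k\xi_k|+d_k^2).\tag{2.4}
$$

Hence

$$
d_{k+1}=(2+o(1))d_k-\bigl[\nu(\omega_{k+1})-\nu(\omega_k)-\nu'(\omega_k)\xi_k\bigr].
$$

If $\nu\equiv0$, or if $\omega_k=0$ for all large $k$, this contradicts $d_k\to0$.

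Otherwise let $m\ge2$ be the order of the zero of $\nu$, and put $s_k=\sup_{j\ge k}|\omega_j|>0$. For large $k$ we have $|d_k|\le\frac23|d_{k+1}|+Cs_k^m$, and iteration gives $|d_k|\le3Cs_k^m$. There are infinitely many $k$ with $|\omega_k|=s_k$. Along them, (2.4) gives $\xi_k=(1+o(1))\omega_k/(m-1)$. Thus $|\omega_{k+1}|>s_k$ for some $k$, a contradiction. □

**Corollary 2.1.** *Fix $A(\omega)$. For Lebesgue almost every $c\in\mathbb C^n$, every limit of an IDM sequence is a critical point or a point with a multiple eigenvalue.*

*Proof.* By Rellich's theorem [9, Chapter II, §6], $A(\omega)$ is diagonalized by an analytic unitary matrix $V(\omega)$. A border with a blind point has the form $V(\omega)y$, with $y_j=0$ for some $j$. Such borders lie in finitely many smooth images of $\mathbb R^{2n-1}$ in $\mathbb R^{2n}$. □

For real $A$ and real $c$, the equation $c^{\mathrm T}v(\omega)=0$ is one real equation in one unknown. Its simple zeros survive real perturbations, so blind points cannot be dismissed as exceptional.

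## 3. Implicit Determinant Method near a Blind Point

Let the origin be a simple point, and put $v=v(0)$, $S=A(0)^\dagger$ and $b=A'(0)v$. Differentiating the eigenvalue equation gives

$$
v'(0)+Sb\in\operatorname{span}\{v\},\qquad \varphi''(0)=v^{\mathrm H}A''(0)v-2b^{\mathrm H}Sb .
$$

**Assumption 3.1.** *The origin is blind, and the numbers $\varphi'(0)$, $a=|c^{\mathrm H}Sb|^2$ and $\gamma=c^{\mathrm H}Sc$ are nonzero.*

Under this assumption, $p=a\omega^2+O(\omega^3)$ and $r(0,0)=\gamma$ in (2.3). Our invariant is

$$
\kappa=\frac{\gamma\,\varphi''(0)}{2a}.
$$

For a pencil $A(\omega)=A_0+\omega A_1$ it equals

$$
\kappa=-\frac{(c^{\mathrm H}Sc)(b^{\mathrm H}Sb)}{|c^{\mathrm H}Sb|^2}.\tag{3.1}
$$

### 3.1. Reduction to a rational map

For $\omega\ne0$, define

$$
t=\frac{\gamma\,\ell}{a\,\omega^2},\qquad w=t+\frac32 .\tag{3.2}
$$

The curves $w=\text{const}$ are tangent to the eigenvalue curve at the origin. To leading order, the IDM acts on them by

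$$
T(w)=\frac32+\frac{(1+\kappa)(w-1)^2-\frac14}{w^2}.\tag{3.3}
$$

**Lemma 3.1.** *Let Assumption 3.1 hold and let $\bar w\in\mathbb R\setminus\{0,\frac12,\frac32\}$. For $(\omega,w)$ near $(0,\bar w)$ with $\omega\neq0$, the matrices $M$ and $G$ are nonsingular. The IDM step extends analytically to $\omega=0$ and has the form*

$$
\mathcal N(\omega,w)=\bigl(\omega\,(w+O(\omega)),\ T(w)+O(\omega)\bigr).
$$

*Proof.* We have $\ell\ne0$ and $p+\ell r=a\omega^2(1+t+O(\omega))\neq0$, so $M$ is nonsingular and (2.2) applies. Write the step as

$$
\delta=(u\omega,\ \varphi'(\omega)u\omega-z\ell),
$$

so that $D\ell\,\delta=z\ell$. Insert (2.3) into (2.2), and multiply the two equations by $\ell/p$ and $\ell^2/(p\varphi')$, respectively. We obtain

$$
\frac{\omega p'}{p}u-z-1=\frac\ell p\,(r-Dr\,\delta),\tag{3.4}
$$

$$
-\frac{\omega(p\varphi')'}{p\varphi'}u+2z+1+\frac{\ell}{p\varphi'}\bigl(\omega p''u-p'z-p'\bigr)
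=\frac{\ell^2}{p\varphi'}(r_\omega-Dr_\omega\,\delta).\tag{3.5}
$$

Since $\ell=a\omega^2t/\gamma$, this linear system for $(u,z)$ has coefficients analytic in $(\omega,t)$. At $\omega=0$ it is the nonsingular system

$$
2u-z=1+t,\qquad -2u+2z=-1,
$$

with solution $u=t+\frac12$, $z=t$. So $G$ is nonsingular for small $\omega\ne0$, and $u,z$ are analytic.

The next iterate satisfies

$$
\omega_+=(1+u)\omega,\qquad
t_+=\frac{(1+z)t+(\gamma/a)\,\varphi[\omega,\omega,\omega_+]\,u^2}{(1+u)^2},\tag{3.6}
$$

where the brackets denote a second divided difference. At $\omega=0$ we have $u=w-1$, $(1+z)t=u^2-\frac14$ and $(\gamma/a)\varphi[0,0,0]=\kappa$. This gives (3.3). □

To locate the fixed points of $T$, write

$$
T(w)-w=\frac{(1-w)^2}{w^2}\bigl(\kappa-K(w)\bigr),\qquad K(w)=w-\frac12-\frac1{4(1-w)^2}.\tag{3.7}
$$

On $(-\infty,1)$ the function $K$ increases up to $w_*=1-2^{-1/3}$ and then decreases to $-\infty$. Its maximum is

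$$
\kappa_*=\tfrac12-3\cdot2^{-4/3}=-0.69055\ldots
$$

Let $\mathcal K$ be the set of $\kappa$ for which $T$ has a periodic orbit $\bar w_1,\dots,\bar w_m$ in $\mathbb R\setminus\{0,\frac12,\frac32\}$ with

$$
\prod_{j=1}^m|\bar w_j|<1,\qquad \prod_{j=1}^m|T'(\bar w_j)|<1.\tag{3.8}
$$

By the implicit function theorem, $\mathcal K$ is open.

**Lemma 3.2.** *The set $\mathcal K$ contains $(-0.6918,\kappa_*)$ and meets $(-26,-2)$.*

*Proof.* We have $K(0.18)<-0.6918$. So for $\kappa\in(-0.6918,\kappa_*)$ there is a fixed point $w\in(0.18,w_*)$. By (3.7), its multiplier is

$$
T'(w)=1-K'(w)(1-w)^2/w^2,\tag{3.9}
$$

which is less than $1$. The inequality $T'(w)>-1$ is equivalent to $2w^3+2w^2-6w+1<0$. This cubic is negative at $0.18$ and decreases on $[0.18,w_*]$. The first claim follows.

Now let $\kappa=-1-\beta$ with $1\le\beta\le25$. Then

$$
T'(w)=\frac{1-4\beta(w-1)}{2w^3}.
$$

Thus $T$ increases on $(0,y_0]$, where $y_0=1+1/(4\beta)\le\frac54$, and

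$$
T'(y_0)=0,\qquad T(y_0)=\frac32-\frac{\beta}{4\beta+1}\in\Bigl(\frac54,\frac32\Bigr).
$$

Since $\kappa<-1=K(\frac12)$, there is a unique fixed point $\bar w\in(\frac12,1)$. By (3.7) and $T(1)=\frac54$, we have $T(w)>w$ on $(\bar w,y_0]$. Define $y_{j+1}\in(\bar w,y_j)$ by $T(y_{j+1})=y_j$. These numbers are continuous in $\beta$ and decrease to $\bar w$. By Dini's theorem the convergence is uniform. Hence there are $\rho<1$ and $j_0$, independent of $\beta$, with $y_j\le\rho$ for $j\ge j_0$.

At $\beta=1$ we have $T^2(y_0)=\frac32-\frac{34}{169}>\frac54$. At $\beta=25$, the bound $T(y_0)>\frac54$ and (3.3) give $T^2(y_0)<\frac12$. So for each $j$ there is $\beta\in(1,25)$ with $T^2(y_0)=y_j$. For this $\beta$,

$$
y_0,\ T(y_0),\ y_j,\ y_{j-1},\ \dots,\ y_1
$$

is a periodic orbit in $(\frac12,\frac32)$ with multiplier zero. For $j\ge j_0$ the product of its points is at most $(\frac32)^{j_0+1}\rho^{\,j-j_0+1}$, which is less than $1$ when $j$ is large. □

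### 3.2. The threshold for false convergence

**Theorem 3.1.** *Let Assumption 3.1 hold.*

1. *If $\kappa>\kappa_*$, no IDM sequence converges to the blind point.*
2. *If $\kappa<\kappa_*$, some IDM sequence converges to it.*
3. *If $\kappa\in\mathcal K$, it is a false attractor. From a nonempty open set of starting points the convergence is R-linear, and $\|g(\omega_k,\lambda_k)\|\to\infty$.*

*Proof.* 1. Suppose that an IDM sequence converges to the origin. We first show that it follows $T$ asymptotically, without assuming that $w_k$ is bounded. We omit the index $k$ where possible.

For large $k$ we have $\omega\ne0$. Otherwise $p=p'=0$ and $\ell\ne0$, and (2.2) gives $Dr\,\delta=r$. This is impossible because $\delta\to0$ and $r\to\gamma$.

Consider the terms with $\ell\ne0$, and put $\sigma=\ell/\omega$. Multiply (3.4) by $\ell$. Since $u\omega\to0$ and $z\ell\to0$, we get

$$
(\gamma/a+o(1))\,\sigma^2=o(1)\,\sigma+o(1),
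$$

so $\sigma\to0$. Equations (3.4) and (3.5) now read

$$
(2+o(1))u-z=1+(1+o(1))t,\qquad -(2+o(1))u+(2+o(1))z=-1+o(1).
$$

Therefore

$$
u=t+\tfrac12+o(1+|t|),\qquad z=t+o(1+|t|).\tag{3.10}
$$

At a term with $\ell=0$, the first Newton equation makes $\delta$ tangent to the eigenvalue curve. On that curve $f_\omega=-\varphi'/p$, so the second equation is $(\varphi'/p)'u\omega=-\varphi'/p$. Hence $u=\frac12+o(1)$, and (3.6) and (3.10) hold with $t=z=0$.

It follows that

$$
t_{k+1}=\frac{t(1+t)+\kappa(t+\frac12)^2+o(1+t^2)}{(t+\frac32)^2+o(1+t^2)} .
$$

The two quadratics have no common zero on the projective line, because $\kappa>\kappa_*>-\frac34$. So the distance between $w_{k+1}$ and $T(w_k)$ on the circle $\mathbb R\cup\{\infty\}$ tends to zero.

We have $T(1)=\frac54$, and $T(w)\to+\infty$ as $w\to0$. Together with (3.7), this gives a positive lower bound for $T(w)-w$ on $[-1,1]\setminus\{0\}$. By (3.3), $T(w)\ge\frac54$ for $|w|\ge1$ and for $w=\infty$. Thus some iterate $T^m$ maps the whole circle into $[\frac54,\infty)$. Uniform continuity of $T$ on the circle gives $|w_k|\ge\frac65$ for all large $k$. By (3.10), $|\omega_{k+1}/\omega_k|=(1+o(1))|w_k|>1$ for all large $k$, a contradiction.

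2. There is a fixed point $\bar w\in(w_*,1)$, and $T'(\bar w)>1$ by (3.9). It equals $\frac12$ only when $\kappa=-1$. In that case we take instead the fixed point $\bar w=(1-\sqrt3)/2$, where $|T'(\bar w)|=1/(2|\bar w|^3)>1$.

By Lemma 3.1, the Jacobian of $\mathcal N$ at $(0,\bar w)$ is triangular, with diagonal entries $\bar w$ and $T'(\bar w)$. So $(0,\bar w)$ is a hyperbolic saddle whose unstable direction is $\omega=0$. Its local stable manifold is transverse to this line. Any point of it near the saddle with $\omega\ne0$ starts an IDM sequence with $\omega_k\to0$ and $w_k\to\bar w$. Then $\lambda_k\to0$ by (3.2).

3. The Jacobian of $\mathcal N^m$ at $(0,\bar w_1)$ is triangular, with diagonal entries $\prod\bar w_j$ and $\prod T'(\bar w_j)$. By (3.8), in a suitable norm $\|D\mathcal N^m\|<1$ on a closed ball $U$ about this point, and $\mathcal N^m$ maps $U$ into its interior.

Take $U$ small. By Lemma 3.1, every point of $U$ with $\omega\neq0$ starts an IDM sequence with $\omega_k\ne0$. This sequence tends to the origin, and $\omega_{k+m}/\omega_k\to\prod\bar w_j$. Along it, (2.3) gives

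$$
f_\omega=-\frac{\varphi'(0)+o(1)}{a\,\omega^2(1+t)^2},
$$

so $\|g\|\to\infty$. □

For real data the false attractors of part 3 are stable under perturbation.

**Proposition 3.1.** *Let $A$ and $c$ be real and depend analytically on finitely many further parameters. Suppose that Assumption 3.1 holds with $\kappa\in\mathcal K$ at one parameter value. Then the blind point continues analytically to nearby parameter values and remains a false attractor. In the coordinates (3.2) centred at it, it attracts all points with $\omega\ne0$ of a neighborhood $U$ of $(0,\bar w_1)$ that does not depend on the parameters.*

*Proof.* The real function $c^{\mathrm T}v(\omega)$ has a simple zero, which continues analytically. After recentring, the map $\mathcal N$ constructed in Lemma 3.1 is analytic in the parameters as well. So $\mathcal N^m$ remains a contraction of the ball $U$ above into itself. Its fixed point lies on $\omega=0$, since this line is invariant. □

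### 3.3. A special choice of the border

**Theorem 3.2.** *Let $A(\omega)=A_0+\omega A_1$ be a Hermitian pencil of order $n\ge3$. Every simple point with $\varphi'(\omega^*)\varphi''(\omega^*)\ne0$ is a false attractor for some border. The border can be chosen real if the pencil is real.*

*Proof.* Translate the point to the origin, and replace $b$ by its projection onto $v^\perp$, which does not change $Sb$. The Hermitian form $S$ is nondegenerate on $v^\perp$, this space has dimension at least two, and $b^{\mathrm H}Sb=-\varphi''(0)/2\ne0$. So there is $y\perp v$, real if the pencil is real, with $y^{\mathrm H}Sb=0$ and $y^{\mathrm H}Sy\ne0$.

For $c=b+sy$ with $s\in\mathbb R$, the origin is blind, $a\ne0$, and (3.1) gives

$$
\kappa=-1-s^2\,\frac{y^{\mathrm H}Sy}{b^{\mathrm H}Sb}.
$$

As $s$ varies, $\kappa$ runs through $[-1,\infty)$ or $(-\infty,-1]$. By Lemma 3.2, each half-line contains a nonzero element of $\mathcal K$. For such a value $\gamma\neq0$, and Theorem 3.1 applies. □

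Theorem 3.2 includes points on the curve $\varphi_1$, whose minimization is a convex problem.

## 4. Implicit Determinant Method for Random Pencils

We now show that the border need not be specially chosen. A GOE matrix is real symmetric, with independent centred Gaussian entries of variance $2$ on the diagonal and $1$ above it. Let $N_f$, $N_b$ and $N_c$ be the numbers of false attractors, blind points and critical points, counted over all eigenvalue curves.

**Theorem 4.1.** *Let $A(\omega)=A_0+\omega A_1$, where $A_0,A_1$ are independent GOE matrices of order $n$, and let $c\in\mathbb R^n$ be a fixed nonzero vector. For every $\eta>0$ there is $C_\eta$ such that, for all large $n$,*

$$
\mathbb P\bigl(C_\eta^{-1}n^{3/2}\le N_f\le C_\eta n^{3/2}\bigr)\ge1-\eta .
$$

*Moreover, $N_c/N_f\to0$ in probability.*

### 4.1. Preliminary estimates

By orthogonal invariance, we may take $c$ to be a standard Gaussian vector independent of the pencil. Put

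$$
H(\theta)=\cos\theta\,A_0+\sin\theta\,A_1=\cos\theta\,A(\tan\theta),\qquad |\theta|<\pi/2 .
$$

In this section, primes denote derivatives in $\theta$. For fixed $\theta$, the matrices $H$ and $H'$ are independent GOE matrices, and $H''=-H$. Real symmetric matrices with a multiple eigenvalue form a set of codimension two. So, almost surely, all $H(\theta)$ have simple eigenvalues $\mu_1<\dots<\mu_n$.

Let $v_i(\theta)$ be real analytic unit eigenvectors, with independent uniformly random signs. Define

$$
S_i=(H-\mu_iI)^\dagger,\quad b_i=H'v_i,\quad W_i=[c,b_i]^{\mathrm T}S_i[c,b_i],\quad Q_i=\operatorname{tr}S_i^2 .
$$

Blind points are the zeros of $X_i=c^{\mathrm T}v_i$, and critical points are the zeros of $Y_i=v_i^{\mathrm T}A_1v_i$. From $v_i'=-S_ib_i$ and $A_1=\sin\theta\,H+\cos\theta\,H'$ we get

$$
X_i'=-(W_i)_{12},\qquad Y_i=\mu_i\sin\theta+\mu_i'\cos\theta,\qquad Y_i'=-2\cos\theta\,(W_i)_{22}.\tag{4.1}
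$$

At a blind point, (3.1) becomes $\kappa=-(W_i)_{11}(W_i)_{22}/(W_i)_{12}^2$.

Fix $\theta$. Conditioning on $H$ will always include the signs of its eigenvectors. In the eigenbasis, $c$ is then standard Gaussian and $H'$ is an independent GOE matrix. We have

$$
W_i=\sum_{j\ne i}\frac{y_{ij}y_{ij}^{\mathrm T}}{\mu_j-\mu_i},\qquad y_{ij}=(v_j^{\mathrm T}c,\ v_j^{\mathrm T}H'v_i)^{\mathrm T}.\tag{4.2}
$$

For fixed $i$, the following are mutually independent: the standard Gaussian vectors $y_{ij}$, the variables $X_i\sim N(0,1)$ and $\mu_i'\sim N(0,2)$, and the compression of $H'$ to $v_i^\perp$.

Below, $H_m$ denotes a GOE matrix of order $m$.

**Lemma 4.1.** *For $n\ge3$, bounded measurable $\psi\ge0$ and $j,k\in\{1,2\}$,*

$$
\mathbb E\sum_i\psi(\mu_i)\,|(W_i)_{jk}|\le\sqrt n\;\mathbb E\operatorname{tr}\psi(H_{n-1}).
$$

*Proof.* The unordered eigenvalues have the density [13, Chapter 3]

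$$
Z_n^{-1}\prod_ie^{-\mu_i^2/4}\prod_{i<j}|\mu_i-\mu_j|,\qquad
Z_n=2^{n(n+1)/4}(2\pi)^{n/2}\prod_{j=1}^n\frac{\Gamma(1+j/2)}{\Gamma(3/2)} .
$$

For a diagonal entry of $W_i$, the expectation in the lemma therefore equals

$$
n\frac{Z_{n-1}}{Z_n}\int\psi(x)e^{-x^2/4}\,\mathbb E\bigl|y^{\mathrm T}\operatorname{adj}(H_{n-1}-xI)\,y\bigr|\,dx,
$$

where $y\in\mathbb R^{n-1}$ is an independent standard Gaussian vector. Rotating $y$ onto a coordinate axis shows that the inner expectation is $(n-1)\mathbb E|\det(H_{n-2}-xI)|$. The same density gives

$$
\mathbb E\operatorname{tr}\psi(H_{n-1})=(n-1)\frac{Z_{n-2}}{Z_{n-1}}\int\psi(x)e^{-x^2/4}\,\mathbb E|\det(H_{n-2}-xI)|\,dx .
$$

So the first quantity is the second multiplied by

$$
\frac{nZ_{n-1}^2}{Z_nZ_{n-2}}=\frac{n\,\Gamma((n+1)/2)}{\sqrt2\,\Gamma(n/2+1)}\le\sqrt n,
$$

where we used log-convexity of $\Gamma$. By polarization, $(W_i)_{12}$ is half the difference of two variables which, given $H$, are each distributed as $(W_i)_{22}$. This gives the off-diagonal bound. □

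**Lemma 4.2.** *We have $\mathbb EN_b\le\sqrt{\pi/2}\,n^{3/2}$ for $n\ge3$, and $\mathbb EN_c=o(n^{3/2})$.*

*Proof.* A nonconstant analytic function $F$ on an open interval has at most

$$
\liminf_{\epsilon\to0}\frac1{2\epsilon}\int\mathbf 1_{\{|F|<\epsilon\}}|F'|
$$

zeros. Apply this to $X_i$ and $Y_i$, which are almost surely nonconstant. Fatou's lemma, (4.1) and Lemma 4.1 give $\mathbb EN_b\le\pi(2\pi)^{-1/2}n^{3/2}$.

Let $\varrho$ be the density of $N(0,2)$. As $\epsilon\to0$, the quantity $(2\epsilon)^{-1}\cos\theta\;\mathbb P(|Y_i|<\epsilon\mid H)$ tends to $\varrho(\mu_i\tan\theta)$ and is bounded by $\varrho(0)$. In the same way we obtain

$$
\mathbb EN_c\le2\sqrt n\int_{-\pi/2}^{\pi/2}\mathbb E\operatorname{tr}\varrho(\tan\theta\,H_{n-1})\,d\theta .
$$

By the semicircle law [1], the expected fraction of eigenvalues of $H_{n-1}$ in any fixed bounded interval tends to zero. So the integrand is $o(n)$ for each $\theta\ne0$. It is at most $n\varrho(0)$, and dominated convergence completes the proof. □

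For the lower bound, fix $\theta$ and put $x_i=\sqrt n\,\mu_i$. Call an index $1<i<n$ *$L$-regular* if

$$
|x_{i\pm1}-x_i|\le L,\qquad\Bigl|\sum_{j\ne i}\frac1{x_j-x_i}\Bigr|\le L,\qquad \frac{Q_i}n=\sum_{j\ne i}\frac1{(x_j-x_i)^2}\le L .
$$

**Lemma 4.3.** *For every $\eta>0$ there is $L$ such that, for all large $n$, at least $5n/6$ indices are $L$-regular with probability at least $1-\eta$.*

*Proof.* Let $d_i=\min_{j\ne i}|x_j-x_i|$. The terms of $(W_i)_{12}$ in (4.2) are independent and centred, so Jensen's inequality gives

$$
\mathbb E\bigl(|(W_i)_{12}|\bigm| H\bigr)\ge\frac{2\sqrt n}{\pi d_i}.
$$

By Lemma 4.1, $\mathbb E\sum_i1/d_i\le\pi n/2$. Also $\mathbb E(x_n-x_1)=O(n)$, since $\mathbb E\|H\|=O(\sqrt n)$. By Markov's inequality there is $s=s(\eta)>0$ such that, with probability at least $1-\eta$, all but $n/12$ indices have two adjacent gaps, both in $[4s,1/s]$. We consider only these indices.

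Put $F(x)=\sum_j(x_j-x)^{-1}$ and $F_i(x)=F(x)-(x_i-x)^{-1}$. The function $F_i$ increases on $[x_i-2s,x_i+2s]$. If $F_i(x_i+s)>25/s$, then $F>24/s$ on $(x_i+s,x_i+2s)$. If $F_i(x_i-s)<-25/s$, then $F<-24/s$ on $(x_i-2s,x_i-s)$. These intervals are disjoint.

Boole's identity [3, 10] states that $\{|F|>y\}$ has Lebesgue measure $2n/y$ for every $y>0$. So at most $n/12$ indices satisfy one of the two inequalities. For the others, $|F_i(x_i)|\le25/s$ and

$$
\sum_{j\ne i}\frac1{(x_j-x_i)^2}\le\frac{F_i(x_i+s)-F_i(x_i-s)}{2s}\le\frac{25}{s^2}.\qquad\square
$$

### 4.2. Proof of Theorem 4.1

By Theorem 2.1, $N_f\le N_b$. In view of Lemma 4.2 and Markov's inequality, only the lower bound on $N_f$ remains to be proved. Fix $\eta$ and take $L$ from Lemma 4.3. Constants below may depend on $\eta$, but not on $n$ or on the number $\epsilon$ introduced in Step 1. For $2\times2$ matrices we use the Frobenius norm.

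*Step 1: a counting inequality.* For an $L$-regular index write $W_i/\sqrt n=P_i+R_i$, where $P_i$ contains the terms $j=i\pm1$ of (4.2). Then

$$
\mathbb E(\|R_i\|^2\mid H)=2\Bigl(\sum_{|j-i|>1}\frac1{x_j-x_i}\Bigr)^2+6\sum_{|j-i|>1}\frac1{(x_j-x_i)^2}\le2(L+2\sqrt L)^2+6L .
$$

Choose $\rho=\rho(\eta)$ so that $\mathbb P(\|R_i\|>\rho\mid H)\le\eta$ for every such index.

The symmetric matrices $W$ with

$$
W_{12}<0,\qquad -W_{11}W_{22}/W_{12}^2\in(-0.6918,\kappa_*)
$$

form a nonempty open cone of indefinite matrices. This cone contains a closed ball $\mathcal B$ of radius $\rho+2$ on which $W_{12}\le-1$. Its centre is indefinite, so it has the form $u_+u_+^{\mathrm T}-u_-u_-^{\mathrm T}$.

Let $\chi$ be a smooth function with values in $[0,1]$ and support in $\mathcal B\times[-1,L+1]$. We require $\chi=1$ on the product of the concentric ball of radius $\rho+1$ with $[0,L]$. For all $i$ and $\theta$, put

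$$
\Psi_i(\theta)=\chi(W_i/\sqrt n,\ Q_i/n).
$$

Almost surely no critical point is blind, because the critical points form a countable set independent of $c$. So by Lemma 3.2 and Theorem 3.1, every zero of $X_i$ with $\Psi_i>0$ is a false attractor.

For $0<\epsilon<1$ let $h(x)=\frac12\operatorname{sgn}(x)\max(1-|x|/\epsilon,0)$. Wherever $\Psi_i>0$ we have $X_i'\ge\sqrt n$. Hence $h(X_i)\Psi_i$ jumps by $\Psi_i$ at each zero of $X_i$. It is bounded by $\frac12$ in modulus, and between the jumps its derivative is almost everywhere

$$
-\frac1{2\epsilon}\mathbf 1_{\{|X_i|<\epsilon\}}X_i'\Psi_i+h(X_i)\Psi_i' .
$$

Integrating and summing over $i$ gives

$$
N_f\ge\frac{\sqrt n}{2\epsilon}\int_{-\pi/2}^{\pi/2} J(\theta)\,d\theta-\mathcal E-n,\tag{4.3}
$$

where

$$
J=\sum_i\mathbf 1_{\{|X_i|<\epsilon\}}\Psi_i,\qquad
\mathcal E=\sum_i\int_{-\pi/2}^{\pi/2}\mathbf 1_{\{|X_i|<\epsilon\}}|\Psi_i'|\,d\theta .
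$$

*Step 2: the main term.* Fix $\theta$ and condition on a matrix $H$ satisfying the conclusion of Lemma 4.3. There is a set $\mathcal I$ of at least $n/4$ regular indices, all congruent modulo $3$. For $i\in\mathcal I$, let $\mathcal A_i$ be the event that $|X_i|<\epsilon$ and $P_i$ is within distance $1$ of the centre of $\mathcal B$.

The two coefficients $1/(x_{i\pm1}-x_i)$ in $P_i$ have opposite signs and moduli in $[1/L,\sqrt L]$. The Gaussian vectors $y_{i,i\pm1}/|x_{i\pm1}-x_i|^{1/2}$ therefore have densities bounded below near $u_\pm$. So $\mathbb P(\mathcal A_i)\ge\alpha\epsilon$ for some $\alpha=\alpha(\eta)>0$. The events $\mathcal A_i$ involve disjoint Gaussian coordinates and are independent. Each $\mathcal A_i$ is also independent of $R_i$.

Put $m=\sum_{i\in\mathcal I}\mathbb P(\mathcal A_i)\ge\alpha\epsilon n/4$. By Chebyshev's inequality, at least $3m/4$ of the events occur, except with probability at most $16/m$. By Markov's inequality, at most $m/4$ of them occur together with $\|R_i\|>\rho$, except with probability at most $4\eta$. Each remaining index contributes $1$ to $J$.

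Removing the conditioning, we get $\mathbb P(J(\theta)<\alpha\epsilon n/8)\le6\eta$ for fixed $\epsilon$ and large $n$, uniformly in $\theta$. By Fubini's theorem and Markov's inequality, with probability at least $1-12\eta$ we have $J\ge\alpha\epsilon n/8$ on at least half of the interval. The first term in (4.3) is then at least $\pi\alpha n^{3/2}/32$.

*Step 3: the error term.* Fix $\theta$ and $i$, and omit the index $i$. Differentiation gives

$$
b'=-\mu v-H'Sb,\qquad S'=-S(H'-\mu'I)S+S^2bv^{\mathrm T}+vb^{\mathrm T}S^2,\qquad
Q'=-2\sum_{j\ne i}\frac{\mu_j'-\mu'}{(\mu_j-\mu)^3}.
$$

Hence each entry of $W'$ is a signed sum of a bounded number of terms

$$
(Sy)^{\mathrm T}H'(Sz),\qquad \mu'\,(Sy)^{\mathrm T}(Sz),\qquad X\,(Sy)^{\mathrm T}(Sz),\qquad y,z\in\{c,b\}.
$$

Given $H$, $X$, $Sc$ and $Sb$, the first term is a centred Gaussian variable of variance at most $2\|Sy\|^2\|Sz\|^2$, and $\mu'\sim N(0,2)$. Also $\mathbb E(\|Sy\|^2\mid H,X)=Q$. So for $|X|\le1$,

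$$
\mathbb E(\|W'\|\mid H,X)\le CQ,\qquad \mathbb E(|Q'|\mid H,X)\le CQ^{3/2}.
$$

We have $|\Psi'|\le C(\|W'\|/\sqrt n+|Q'|/n)$, and $\Psi'=0$ unless $Q\le(L+1)n$. Thus $\mathbb E(|\Psi'|\mid H,X)\le C\sqrt n$ for $|X|\le1$, and $\mathbb E\,\mathcal E\le C\epsilon n^{3/2}$.

Now fix $\epsilon=\epsilon(\eta)$ so small that $\mathcal E\le\pi\alpha n^{3/2}/64$ with probability at least $1-\eta$. By (4.3), for large $n$,

$$
\mathbb P\bigl(N_f\ge\pi\alpha n^{3/2}/64-n\bigr)\ge1-13\eta .
$$

Since $\eta$ is arbitrary, the theorem follows. □

These pencils almost surely have no multiple eigenvalues. By Corollary 2.1, if the real border is replaced by an independent complex Gaussian one, then almost surely every limit of an IDM sequence is a critical point.

## 5. An Example with the Standard Initialization

In [6] one chooses $\omega_0$, sets $\lambda_0=\varphi_l(\omega_0)$, and takes the corresponding eigenvector as the border. The following exact calculation shows that this rule does not prevent false convergence.

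**Example 5.1.** Let $\kappa_0=-221/320$. For small real $\epsilon$ and $\tau$, consider the pencil

$$
A(\omega)=\begin{bmatrix}
\epsilon-\omega&0&1-\omega&0\\
0&\omega&\omega&\omega\\
1-\omega&\omega&\kappa_0(1-\omega)+(1-\tau)\omega&0\\
0&\omega&0&1-2\omega
\end{bmatrix}.
$$

At $\omega=0$ we have the simple eigenvalue $\varphi_3=0$, with eigenvector $e_2$ and slope $1$. For $\epsilon=\tau=0$, the trailing $3\times3$ block of $A(1)+I$ has determinant $-2$ and trace $4$, so exactly two of its eigenvalues are positive. At $\omega=1$ we therefore have the simple eigenvalue $\varphi_3=\epsilon-1$, with eigenvector $e_1$ and slope $-1$. Thus $\varphi_3$ has a local maximum in $(0,1)$. We seek it with

$$
\omega_0=1,\qquad\lambda_0=\epsilon-1,\qquad c=e_1 .
$$

The origin is blind for all small $\epsilon,\tau$. For $\epsilon=0$ we have $b=(0,1,1,1)^{\mathrm T}$, $Sb=e_1+e_4$ and $\gamma=-\kappa_0$. So (3.1) gives $\kappa=\kappa_0$, and

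$$
T(1/5)=1/5,\qquad T'(1/5)=5/8 .
$$

Hence the origin is a false attractor, with $\omega_{k+1}/\omega_k\to1/5$ from an open set when $\epsilon=0$. Let $U$ be the neighborhood of $(0,\frac15)$ given by Proposition 3.1.

It remains to place the first iterate in $U$. A Schur complement gives

$$
f=\lambda+\omega-\epsilon+(1-\omega)^2R(\omega,\lambda),
$$

where $R$ is the middle diagonal entry of the inverse of the trailing $3\times3$ block of $A(\omega)-\lambda I$. At the starting point,

$$
g=\begin{bmatrix}0\\1\end{bmatrix},\qquad G=\begin{bmatrix}1&1\\2R&0\end{bmatrix},
$$

and $R=1/(2-\tau)$ when $\epsilon=0$. Consequently

$$
\omega_1=1-\frac1{2R}=\frac\tau2+O(\epsilon),\qquad\lambda_1=\epsilon-\omega_1,\qquad \ell_1=2\omega_1-\epsilon+O(\omega_1^2).
$$

The analytic map

$$
(\epsilon,\tau)\longmapsto\Bigl(\omega_1,\ \ell_1+\frac{13a}{10\gamma}\,\omega_1^2\Bigr)
$$

fixes the origin and has a nonsingular Jacobian there. So for each small $s\ne0$, some small $(\epsilon,\tau)$ is mapped to $(s,0)$. By (3.2), the first iterate then has coordinates $(\omega,w)=(s,\frac15)$, in the interior of $U$. The IDM converges to the origin, where $\varphi_3'=1$.

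The border and the first iterate depend continuously on the data. By Proposition 3.1, false convergence from the standard initialization therefore occurs on a nonempty open set of triples $(A_0,A_1,\omega_0)$, with $A_0,A_1$ real symmetric of order four.

## 6. Conclusions

A convergent IDM sequence need not approach a critical point, even when the limiting eigenvalue is simple. Such false limits are blind points of the border. Under Assumption 3.1 they occur for $\kappa<\kappa_*$ and do not occur for $\kappa>\kappa_*$. For large real Gaussian pencils with a fixed real border, false attractors are more numerous than critical points. A generic complex border excludes them.

Along the sequences of Theorem 3.1(3), the steps and the distance to the eigenvalue curve tend to zero, while $\|g\|$ tends to infinity. A stopping test on the step length would accept the false limit, whereas the residual test of [6] would not.

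Theorem 4.1 is asymptotic and counts attractors only. We have not estimated the size of their basins or the effect of rounding errors. The case $\kappa=\kappa_*$, blind points violating Assumption 3.1, and convergence to multiple eigenvalues are not decided here.
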